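# On the Universal Consistency and Minimax Rates of Hyperbolic Networks Built from Möbius Addition Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic networks are often credited with drawing expressive power from the curvature of their feature space. Existing universality and consistency theorems do not test this claim, because they pass to a Euclidean network that already has the same guarantee. We remove the filters, the zero padding and the activation from a hyperbolic deep convolutional network. What remains is an iterated Möbius sum $(\cdots(x\oplus_c p_1)\oplus_c\cdots)\oplus_c p_L$ with a linear read-out, which at curvature zero is an affine function. We prove that at every negative curvature, and in every dimension $n\ge2$, truncated least squares over these sums is strongly universally consistent. If $n\geq3$ and the input is first multiplied by one trainable scalar, the estimator attains the minimax rate, up to a logarithmic factor, for Hölder functions of every smoothness and for their hierarchical compositions. The rate needs no constraint on the parameters and no density for the inputs. It also holds when a ReLU follows every addition.

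## I. Introduction

The Hyperbolic Deep Convolutional Neural Network (HDCNN) of Ghosh, Bose and Das [1] acts on the Poincaré ball of curvature $-c$ through the layers

$$h_k=\sigma\big(\exp_0^c(\mathbf w_k*\log_0^c h_{k-1})\oplus_c p_k\big),\qquad k=1,\dots,L. \tag{1}$$

Here $\mathbf w_k$ is a filter, $p_k$ is a bias and $\sigma$ is the ReLU. The convolution is expansive, so zero padding raises the dimension at each layer. The Möbius bias follows Ganea, Bécigneul and Hofmann [2].

The analysis in [1] aims to carry over the universality [3] and consistency [4] of expansive Euclidean networks. Its experiments point to a larger question: *what can a network learn because it is curved?* A transfer from the Euclidean case cannot answer this. Such an argument draws on the filters, the padding and the activation, all of which are present at $c=0$.

We discard those three ingredients and show that the Möbius bias can do their work.

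**Contribution.**

- Iterated Möbius addition with a linear read-out is strongly universally consistent for all $c>0$ and $n\ge2$, even if the biases must be small (Theorem 4). The statement fails for $c=0$ and for $n=1$.
- With one more scalar parameter and $n\ge3$, least squares attains the rate $m^{-2r/(2r+n)}$ for $r$-smooth functions from $m$ samples, up to a logarithmic factor. It attains the corresponding faster rates for hierarchical compositions (Theorem 7). The width equals the input dimension, and there is no weight matrix.
- We identify the mechanism. Near the ideal boundary, a bounded number of additions can perform any orientation-preserving affine map, or a quadratic shear, to arbitrary accuracy (Lemma 11).

The proofs are in the Appendix.

## II. A Motivating Example

**Setup.** Take $c=1$ and $p=(\frac12,0)$, and consider $x\mapsto(x\oplus p)\oplus(-p)$. In a flat space this map is the identity. In the disc it fixes the horizontal diameter pointwise, but

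$$\big(0,\tfrac12\big)\longmapsto\big(\tfrac6{17},\tfrac{10}{17}\big)\longmapsto\big(\tfrac{15}{221},\tfrac{305}{442}\big)\approx(0.07,\,0.69).$$

**Observation.** Adding and subtracting one bias has stretched the vertical diameter, as a weight matrix would. It has also bent that diameter, as an activation would. The main task below is to separate these two effects and control each at a cost independent of the accuracy.

## III. Related Works

### Theory of hyperbolic networks

Kratsios and Bilokopytov [5] and Kratsios and Papon [6] prove universality by placing a Euclidean network between a logarithmic and an exponential map. Alvarado's survey [7] explains that consecutive changes of chart cancel in such models, and that a Möbius bias interrupts the cancellation. Rawal and Vishwanath [8] separate hyperbolic from Euclidean representations of trees under Lipschitz constraints, which is a question about embeddings.

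### Networks without activations

Dao [9] omits the activation because hyperbolic operations are already nonlinear, and van der Klis et al. [10] discuss whether it is superfluous. Milanesio et al. [11] find experimentally that a different activation-free hyperbolic architecture improves with depth. We know of no earlier consistency theorem or rate for an activation-free hyperbolic network.

### Euclidean rates and bias-only training

ReLU networks of sufficiently large fixed width attain the approximation rate $L^{-2r/n}$ [12], [13]. Nearly minimax rates for compositions were proved in [14], [15]. Quantitative results at widths $n+2$ and $n+1$ appear in [16] and [17]. All of these use trainable matrices and an activation. Williams et al. [18] prove universality when only biases are trained, using wide random matrices and an activation.

### Techniques

Storing a table in the digits of the parameters goes back to [19] and underlies [12], [13]. The encoding of a tape by two Cantor expansions comes from [20], [21], and reversible computation from [22]. Rescaling a nonlinear map to isolate a polynomial term is used in [23] for Hénon-like maps and in [24] for narrow networks. Our density lemma follows the Lie-algebraic method of [25], [26].

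## IV. Preliminaries

**Poincaré ball.** For $c>0$, let $\mathbb D_c^n=\{x\in\mathbb R^n:c|x|^2<1\}$. The dilation $x\mapsto\sqrt c\,x$ identifies its operations with those for $c=1$. We therefore give formulas and proofs for $c=1$ and drop the index. No constant below depends on $c$.

**Exponential and logarithmic maps.** We have

$$\exp_0u=\tanh|u|\,\frac u{|u|},\qquad \log_0x=\operatorname{artanh}|x|\,\frac x{|x|},\qquad w\otimes x=\exp_0(w\log_0x).$$

**Möbius addition.** Put $q(x)=1-|x|^2$ and $\Delta=1+2\langle x,p\rangle+|x|^2|p|^2$. Then

$$x\oplus p=\frac{(1+2\langle x,p\rangle+|p|^2)x+q(x)p}{\Delta}=x+\frac{q(x)}{\Delta}\big(p+|p|^2x\big), \tag{2}$$

$$q(x\oplus p)=\frac{q(x)\,q(p)}{\Delta}. \tag{3}$$

**Truncation and covers.** Let $\pi_M(s)=\max\{-M,\min\{s,M\}\}$. We write $\mathcal N_1(\eta,\mathcal F)$ for the supremum, over all finite samples, of the $\eta$-covering number of $\mathcal F$ in the empirical $L^1$ norm.

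## V. Proposed Method

**Definition 1 (Möbius network).** Let $\sigma$ be the identity or the coordinatewise ReLU. The class $\mathcal H_L^\sigma$ consists of the functions

$$f(x)=\langle a,\log_0^c h_L\rangle,\qquad h_0=w\otimes_cx,\qquad h_k=\sigma(h_{k-1}\oplus_cp_k),$$

where $w\in\mathbb R$, $a\in\mathbb R^n$ and $p_1,\dots,p_L\in\mathbb D_c^n$. The *pure* class $\mathcal H_L^\circ$ is obtained by taking $\sigma=\mathrm{id}$ and $w=1$.

**Remark 2.** This is architecture (1) with one-tap filters, all frozen to $1$ except the first. It has $n(L+1)+1$ parameters. Appending zero biases shows that each class increases with $L\geq1$.

## VI. Theoretical Analyses

We use the regression setting of [1]. The pairs $(x_i,y_i)_{i\le m}$ are independent with law $\rho$ on $\mathcal X\times\mathbb D_c^1$, where $\mathcal X\subset\mathbb D_c^n$ is compact. Put $T=\log_0^cy$ and $f_\rho(x)=\mathbb E[T\mid x]$. Let $\|\cdot\|$ and $\|\cdot\|_m$ be the population and empirical $L^2$ norms. The hyperbolic generalization error $\mathcal E(f)=\|f-T\|^2$ satisfies

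$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2 .$$

**Definition 3.** Given a class $\mathcal H$, let $f_D\in\mathcal H$ be any measurable choice that minimizes $\|f-T\|_m^2$ to within $1/m$. The estimator is $\hat f_m=\pi_{M_m}f_D$. It is *strongly universally consistent* if $\|\hat f_m-f_\rho\|\to0$ almost surely for every $\rho$ with $\mathbb ET^2<\infty$.

Truncation takes place in the tangent coordinate, so $M_m$ must tend to infinity.

**Theorem 4.** *Let $c>0$ and $n\ge2$. Suppose that*

$$L_m\to\infty,\qquad M_m\to\infty,\qquad \frac{M_m^4L_m^2\log^2m}{m}\to0 .$$

*Then the estimator over each of $\mathcal H_{L_m}^\circ$, $\mathcal H_{L_m}^{\mathrm{id}}$ and $\mathcal H_{L_m}^{\mathrm{ReLU}}$ is strongly universally consistent. For the pure class, this remains true if all biases are confined to any fixed neighbourhood of the origin.*

**Remark 5.** For $c=0$, the networks are affine when $\sigma=\mathrm{id}$, and sums of univariate functions when $\sigma=\mathrm{ReLU}$. They cannot approach $x_1x_2$ even in measure on a cube. For $n=1$ they are monotone. The side on which the bias is added also matters: the maps $x\mapsto p\oplus x$ are isometries, and so generate a finite-dimensional group.

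For rates we use the composition classes of [14].

**Definition 6.** Fix $J$, $R$, dimensions $d_1=n,d_2,\dots,d_J,d_{J+1}=1$, integers $1\le n_i\le d_i$ and exponents $r_i>0$. The class $\mathcal G$ consists of the functions

$$g=g_J\circ\cdots\circ g_1,\qquad g_i:[-R,R]^{d_i}\to[-R,R]^{d_{i+1}},$$

where each component of $g_i$ depends on at most $n_i$ variables and has Hölder norm of order $r_i$ at most $R$. Put

$$r_i^*=r_i\prod_{l>i}\min\{r_l,1\},\qquad \omega=\max_i\frac{n_i}{r_i^*}.$$

Whenever $\mathcal G$ is used, we assume $\log_0^c\mathcal X\subset[-R,R]^n$.

Our main result is the following.

**Theorem 7.** *Let $c>0$, $n\ge3$ and $\sigma\in\{\mathrm{id},\mathrm{ReLU}\}$. Take the estimator over $\mathcal H_{L_m}^\sigma$ with*

$$L_m=\big\lceil m^{\omega/(4+2\omega)}\log^8m\big\rceil,\qquad M_m=\log m .$$

*Suppose that $f_\rho=g\circ\log_0^c$ for some $g\in\mathcal G$, and that $\mathbb E\exp(T^2/K^2)\le2$. Then, for $m\ge3$,*

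$$\mathbb E\big[\mathcal E(\hat f_m)-\mathcal E(f_\rho)\big]\le C\,m^{-2/(2+\omega)}\log^{21}m,$$

*where $C$ depends only on $K$ and the parameters of $\mathcal G$. For $r$-smooth functions of $n$ variables, the bound is $Cm^{-2r/(2r+n)}\log^{21}m$.*

**Remark 8.** No estimator improves the power of $m$, already when $\log_0^cx$ is uniform on the cube and the noise is Gaussian. This is due to Stone [27] for $J=1$. For compositions it is [14, Theorem 3], provided $R$ is large and $n_i\le\min(d_1,\dots,d_i)$ for all $i$. Two-dimensional inputs are covered by Theorem 7 after appending one zero coordinate, which leaves $\omega$ unchanged. We have not optimized the logarithm.

**Remark 9.** Both theorems concern empirical risk minimization in exact real arithmetic. The networks built for Theorem 7 use points extremely close to the boundary. We make no claim about finding them by gradient descent or storing them in fixed precision.

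The proof of Theorem 7 first converts Möbius additions into polynomial maps. Write points of $\mathbb R^n$ as $(z,Y)$, with $Y=(Y_2,\dots,Y_n)$.

**Definition 10.** An *elementary map* is an affine map of positive determinant, or the shear $(z,Y)\mapsto(z+|Y|^2,Y)$. A map $\mathbb R^n\to\mathbb R^n$ has *length at most $k$* if it is a locally uniform limit of compositions of at most $k$ elementary maps.

Length is subadditive under composition, and a bound on length passes to locally uniform limits.

**Lemma 11.** *Let $n\ge2$, and let $G$ have length at most $k$, where $k\ge1$. For either choice of $\sigma$, each coordinate of $G\circ\log_0$ is a uniform limit on $\mathcal X$ of functions in $\mathcal H^\sigma_{C_nk}$.*

Next, very accurate threshold operations have small length, although no spare coordinate is available.

**Lemma 12.** *Let $n\ge3$, $i\ne j$, $\alpha,\tau\in\mathbb R$ and $0<\gamma,\eta\le1/10$. There is a polynomial $P$ with*

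$$|P(s)-\mathbf 1[s>\tau]|\le\eta\qquad\text{for }\gamma\le|s-\tau|\le3,$$

*such that $u\mapsto u+\alpha P(u_i)e_j$ has length at most $C(\log(1/\gamma)+\log\log(1/\eta))$.*

A *table program* with $S$ wires and fan-in $\nu$ computes a list of $S$ bits from $u\in[0,1]^n$. The first $nB$ wires hold the first $B$ binary digits of each coordinate. Each later wire is an arbitrary Boolean function of at most $\nu$ earlier wires. The output is $\sum_{k\le B}2^{-k}o_k$, where the $o_k$ are designated wires.

**Lemma 13.** *Let $n\ge3$ and $0<\gamma\le1/54$. Given a table program, put $N=S^32^{\nu/2}$. There is a map of length at most $C_nN\log(N/\gamma)$ whose third coordinate is within $\gamma$ of the output at every $u\in[0,1]^n$ satisfying $\operatorname{dist}(u_i,2^{-B}\mathbb Z)\ge\gamma$ for all $i$.*

A table therefore costs about the square root of its size. This gives the approximation rate.

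**Lemma 14.** *Let $n\ge3$, $g\in\mathcal G$ and $0<\delta\le\epsilon\le1/2$. For every probability measure $\mu$ on $\mathcal X$, there is $f\in\mathcal H_L^\sigma$ with*

$$L\le C\epsilon^{-\omega/2}\log^7(1/\delta),\qquad \mu\{|f-g\circ\log_0|>\epsilon\}\le\delta .$$

*The constant depends only on the parameters of $\mathcal G$.*

The pure class needs a separate argument, since it has no scalar with which to shrink the input.

**Lemma 15.** *Let $n\ge2$, and let $\mu$ be a probability measure on $\mathcal X$. For each of the classes in Theorem 4, including the one with small biases, the union over $L$ is dense in $L^2(\mu)$.*

For $n\geq2$, Möbius addition is not a translation in the coordinate $\log_0$. Capacity bounds for piecewise linear networks therefore do not apply. We use instead that addition is rational in ball coordinates.

**Lemma 16.** *For $0<\eta\le M/2$,*

$$\log\mathcal N_1(\eta,\pi_M\mathcal H_L^\sigma)\le C_nL\big(L+\log(M/\eta)\big)\log(M/\eta).$$

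The last ingredient is [28, Theorem 11.4], with its parameters set to $\epsilon=1/2$ and $\alpha=\beta=s/2$.

**Lemma 17.** *Let $1\le A\le M$, $T^A=\pi_AT$ and $f_A=\mathbb E[T^A\mid x]$. Put*

$$Z_A=\sup_{f\in\pi_M\mathcal H}\Big\{\|f-f_A\|^2-2\|f-T^A\|_m^2+2\|f_A-T^A\|_m^2\Big\}.$$

*Then, for $s>0$,*

$$\mathbb P(Z_A>s)\le14\,\mathcal N_1\Big(\frac s{80M},\pi_M\mathcal H\Big)\exp\Big(-\frac{sm}{5136M^4}\Big).$$

**Remark 18.** Lemmas 14 and 15 extend to any architecture containing the Möbius networks. Examples are the dense networks of [2] and the networks (1) with expansive or size-preserving filters on a grid of any dimension. One uses a single tap and keeps any extra coordinates at zero. Lemma 16, however, relies on the later filters being frozen.

## VII. Conclusion & Future Works

Negative curvature turns a model that is affine in flat space into a universally consistent one. With one extra scalar, it makes that model nearly minimax optimal. We leave open whether the optimal rates hold in the disc $n=2$, with $w=1$, or with hidden states confined to a fixed compact set.

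## Appendix: Proofs

### Proof of Lemma 11

**Step 1: Reduction to three kinds of moves.** We may assume that $G$ is itself a composition of elementary maps. After appending a rotation, we may also assume that its second coordinate is wanted.

Choose $v_0$ so that all coordinates of $v=u+v_0$ are at least $1$ for $u\in\log_0\mathcal X$. Define the affine map of determinant one

$$A(u)=(v_1,\,v_2-v_1,\dots,v_n-v_1).$$

By a *move* we mean a translation or one of the maps

$$Q_\gamma(z,Y)=(z+\gamma|Y|^2,Y)\quad(\gamma>0),\qquad V_j(z,Y)=(z,Y-ze_j)\quad(2\le j\le n).$$

Since $Q_\gamma(\lambda u)=\lambda Q_{\lambda\gamma}(u)$, positive scalar factors can be pulled outside a composition and absorbed in the read-out. We may therefore assume that all affine factors of $G\circ A^{-1}$ have determinant one.

The map $U_b(z,Y)=(z+\langle b,Y\rangle,Y)$ is the limit, as $\gamma\to0$, of

$$(z,Y)\mapsto\Big(z+\gamma\Big|Y+\frac b{2\gamma}\Big|^2-\frac{|b|^2}{4\gamma},\,Y\Big),$$

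which consists of three moves. The product $U_{e_j}V_jU_{e_j}$ is a quarter turn in the $(z,Y_j)$ plane, and its inverse is its cube. Conjugating the $U_b$ by these turns gives all the remaining row additions. Every matrix of determinant one is a product of $O(n^2)$ row additions.

It thus suffices to approximate the second coordinate of $W\circ A\circ\log_0$, where $W$ is a fixed composition of $O_n(k)$ moves. We take $\sigma=\mathrm{id}$ until Step 5.

**Step 2: Encoding near the boundary.** The parameters will depend on $t\downarrow0$, and all error terms are uniform over $\mathcal X$.

A *frame* is an orthonormal basis $E_1,\dots,E_n$. A *level* is a number $0<\ell=O(t)$. Both may depend on $t$ but not on the input. Write a state as $h=h_\parallel E_1+h^\perp$, and express $h^\perp$ in the basis $E_2,\dots,E_n$.

Let $(z,Y)$ be a bounded function of the input, independent of $t$. We say that $h$ *encodes $(z,Y)$ at level $\ell$* if $h_\parallel>0$ and

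$$q(h)=\ell\big(1-t^2z+o(t^2)\big),\qquad h^\perp=t^3\big(Y+o(1)\big).$$

In that case,

$$h_\parallel=\bar h+O(\ell t^2+t^6),\qquad \bar h=\sqrt{1-\ell}. \tag{4}$$

For a bias $p=\beta E_1$, equation (2) gives

$$\Delta=(1+\beta h_\parallel)^2+\beta^2|h^\perp|^2,\qquad (h\oplus p)^\perp=\Big(1+\frac{\beta^2q(h)}\Delta\Big)h^\perp. \tag{5}$$

We use two ranges of $\beta$.

*(a) Outward addition.* Let $0\le\beta<1$. Then $\Delta=(1+\beta\bar h)^2(1+O(t^3))$. By (3) and (5), the new state encodes the same pair at level $\ell(1-\beta^2)/(1+\beta\bar h)^2$. One addition can therefore lower the level to any value in $(0,\ell]$.

*(b) Inward addition.* Let $\beta=-(1-s)$, where $s\to0$, $t^2=O(s)$ and $\ell=o(s^2)$. Put $\bar s=1+\beta\bar h$, so that $\bar s=s(1+o(1))$. By (4), $1+\beta h_\parallel=\bar s(1+o(t^2))$. Hence

$$\Delta=\bar s^{\,2}\big(1+t^6s^{-2}|Y|^2+o(t^2)\big),\qquad q(h)/\Delta\to0 .$$

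Thus $h^\perp$ is multiplied by $1+o(1)$, and $h_\parallel$ stays positive. By (3),

$$q(h\oplus p)=\ell'\big(1-t^2z-t^6s^{-2}|Y|^2+o(t^2)\big),\qquad \ell'=\frac{\ell(2s-s^2)}{\bar s^{\,2}}\sim\frac{2\ell}s. \tag{6}$$

**Step 3: Performing the moves.** Each move will start and end at a level $\ell\sim t^5$.

*Translations* need no layer. Renaming the level as $\ell(1+\tau t^2)$ replaces $z$ by $z+\tau$. Rotating the frame through an angle $O(t^3)$, so that $E_1$ takes the direction of $E_1-t^3b$, replaces $Y$ by $Y+b$.

*The move $Q_\gamma$* is an inward addition with $s=t^2/\sqrt\gamma$. By (6), it replaces $z$ by $z+\gamma|Y|^2$ and produces a level of order $t^3$. An outward addition restores the level $t^5$.

*The move $V_j$* begins with eight inward additions with $s=\sqrt t$. Before each one the level is $O(t^{3/2})=o(s^2)$, and $t^6s^{-2}=o(t^2)$. So the encoded pair is unchanged, while the level rises to $(256+o(1))t$. Lower it to $\ell=5t/2$, and then add $p=E_j/2$. For this addition,

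$$\Delta=1+\langle h,E_j\rangle+\frac{1-q(h)}4=\frac{5-\ell}4\big(1+O(t^3)\big).$$

Put $\theta=2\ell/(5-\ell)\sim t$ and $\ell'=3\ell/(5-\ell)$. By (2) and (3), the new state $h'$ satisfies

$$h'^\perp=\theta e_j+t^3\big(Y-ze_j+o(1)\big),\qquad q(h')=\ell'\big(1-t^2z+o(t^2)\big).$$

It follows that $h'_\parallel=\sqrt{1-\ell'-\theta^2}+O(t^3)$.

Rotate the frame in the $(E_1,E_j)$ plane so that its first vector points along $\sqrt{1-\ell'-\theta^2}\,E_1+\theta E_j$. This removes the offset $\theta e_j$. The angle is $(1+o(1))t$, so the remaining terms change by $O(t^4)$. In the new frame, $h'$ encodes $V_j(z,Y)$. An outward addition restores the level $t^5$.

Every move thus takes at most eleven layers.

**Step 4: Encoding the input.** Let $p=\beta e_j$ with $0<\beta<1$, and put $\kappa=(1+\beta^2)/(1-\beta^2)$. Let $S_j$ fix $e_j$ and multiply $e_j^\perp$ by $\kappa$. For small $x$, equation (2) gives

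$$x\oplus p=p+(1+\beta^2)x-2\langle x,p\rangle p+O(|x|^2)=p+(1-\beta^2)b,$$

where $b=S_jx+O(\kappa|x|^2)$. Substitution in (2) gives the exact identity

$$\big(p+(1-\beta^2)b\big)\oplus(-p)=\frac{(1-2\langle b,p\rangle)b+|b|^2p}{1-2\langle b,p\rangle+\beta^2|b|^2}.$$

Therefore, uniformly in $\beta$ as $\kappa|x|\to0$,

$$(x\oplus p)\oplus(-p)=S_jx+O(\kappa^2|x|^2). \tag{7}$$

Take $w=t^{n+1}/2$ and $p_1=wv_0$, so that $h_1=wv+O(w^3)$. Apply (7) with $\kappa=1/t$ for $j=2,\dots,n$. By induction, the state after $i$ of these pairs of additions is

$$w\,S_{i+1}\cdots S_2v+O(\kappa^{2i}w^2). \tag{8}$$

The last of these states is $h=\frac12(t^2v_1,t^3v_2,\dots,t^3v_n)+O(t^4)$.

Choose a frame with $E_1=e_1+t\sum_{j\ge2}e_j+O(t^2)$ and $E_j=e_j-te_1+O(t^2)$. Then

$$h_\parallel=\tfrac12t^2v_1+O(t^4),\qquad \langle h,E_j\rangle=\tfrac12t^3(v_j-v_1)+O(t^4).$$

Add $\sqrt{1-t^5}\,E_1$. Here $\Delta=1+t^2v_1+O(t^4)$ and $q(h)=1-O(t^4)$, so $h^\perp$ is multiplied by $2+o(1)$. By (3), the result encodes $A(u)$ at level $t^5$. This step uses $2n$ layers.

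**Step 5: Activation and read-out.** We check that, for small $t$, every addition above has an output with positive coordinates.

In (8), each coordinate of the main term is at least $\kappa^{i-1}w$. The relative error is $O(\kappa^{i+1}w)=O(t)$, so these states are positive. The states between them are positive by (2), since their bias is $\beta e_j$.

Every later state is within $O(t^3)$ of $(1+o(1))E_1$ for the current frame. That frame satisfies

$$E_1=e_1+t\sum_{j\ge2}k_je_j+o(t),$$

where $k_j$ is one plus the number of rotations made so far for moves $V_j$. These states are positive too. Inserting the ReLU therefore changes nothing.

The final state encodes $W(A(u))$ at a level $\ell\sim t^5$. Hence $\operatorname{artanh}|h|/|h|=(\frac52+o(1))\log(1/t)$. With

$$a=\frac{2E_2}{5t^3\log(1/t)},$$

the output converges uniformly to the second coordinate of $W(A(u))$. ∎

### Proof of Lemma 12

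Let $\varphi(s)=1-s^2$. Its second iterate $\Phi(s)=2s^2-s^4$ is increasing on $[0,1]$, and

$$\Phi(s)-s=s(1-s)(s^2+s-1).$$

The interior fixed point $s_*=(\sqrt5-1)/2$ is repelling, because $\Phi'(s_*)=4s_*^2>1$. A point of $[0,1]$ at distance at least $\gamma/10$ from $s_*$ therefore comes within $1/8$ of the endpoint on its side after $O(\log(1/\gamma))$ iterations. From then on, its distance $d$ to that endpoint becomes at most $4d^2$ at each iteration. So

$$P(s)=\Phi^{\circ k}\big(s_*+(s-\tau)/10\big)$$

has the required accuracy for some $k=O(\log(1/\gamma)+\log\log(1/\eta))$.

After an affine change of $u_i$, it remains to show that $u\mapsto u+\alpha\varphi^{\circ2k}(u_i)e_j$ has length $O(k)$.

Conjugating the elementary shear by $\operatorname{diag}(1,1,b,\dots,b)$ and letting $b\downarrow0$ gives $u\mapsto u+u_2^2e_1$. By rotation, every map $u\mapsto u\pm u_l^2e_i$ with $l\ne i$ has bounded length.

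Choose $l\notin\{i,j\}$. For $b>0$, consider the Hénon map

$$H_b:(u_i,u_l)\mapsto(1-u_i^2-bu_l,\;u_i),$$

which fixes the other coordinates. It is an affine map of determinant $b$ followed by one of these shears. Thus $H_b$ and $H_b^{-1}$ have length bounded independently of $b$.

Apply $H_b$ a total of $2k$ times, add $\alpha$ times coordinate $i$ to coordinate $j$, and apply $H_b^{-1}$ a total of $2k$ times. The resulting map is exactly

$$u\mapsto u+\alpha\big(H_b^{\circ2k}(u)\big)_i\,e_j .$$

As $b\downarrow0$, it converges locally uniformly to the required map. ∎

### Proof of Lemma 13

We first run the program exactly, using two kinds of instruction:

$$u_i\leftarrow au_i+b\quad(0\le a\le27),\qquad u_j\leftarrow u_j+\alpha\mathbf 1[u_i>\tau]\quad(i\ne j,\ |\alpha|\le1).$$

We call the second kind a *test*. Every test will be executed with $\gamma\le|u_i-\tau|\le1$.

**Reading the input.** Encode a binary word by $[b_1b_2\cdots]=\sum_k2b_k3^{-k}$. For $u_i,u_j\in[0,1]$, the instructions

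$$u_j\leftarrow\tfrac13u_j,\qquad u_j\leftarrow u_j+\tfrac23\mathbf 1[u_i>\tfrac12],\qquad u_i\leftarrow u_i-\tfrac12\mathbf 1[u_j>\tfrac12],\qquad u_i\leftarrow2u_i$$

remove the leading binary digit of $u_i$ and push it onto $u_j$. If the coefficients $\frac12$ and $2$ in the last two instructions are replaced by $\frac23$ and $3$, they instead transfer a previously pushed bit from $u_i$ to $u_j$.

Push $B$ digits of $u_1$ onto $u_2$, set $u_1$ to zero, and transfer those bits back. This restores $u_2$. Then, for $i=2,\dots,n$, push $B$ digits of $u_i$ onto $u_1$ and set $u_i$ to zero. The hypothesis on $u$ gives the required gap in the tests that read binary digits. The other tests have gap at least $1/6$.

**The tape.** Regard $u_1$ and $u_2$ as the words to the left and right of a head on a tape, each read outwards. The input digits now lie just left of the head, and all other cells are zero. A transfer moves the head by one cell.

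Any function with values in $[0,1]$ of the first three bits of a word is a constant plus seven tests, with gaps at least $1/54$. We can therefore apply any permutation $\Pi$ of $\{0,1\}^3$ to the three bits $b$ right of the head, as follows:

1. Divide $u_1$ by $27$.
2. Add to $u_1$ the code of $\Pi(b)$ in reverse order, reading $b$ from $u_2$.
3. Subtract $[b]$ from $u_2$, now recovering $b$ from $u_1$.
4. Multiply $u_2$ by $27$.

This takes $O(1)$ instructions and moves the head past the three cells. In particular, we have adjacent swaps and the NOT, controlled-NOT and Toffoli gates.

Reserve a block of $O(S)$ consecutive cells, starting with the input digits. It holds the wires, some scratch bits and, at its right end, a flag. Using swaps, a gate on any three cells of the block costs $O(S)$ instructions. We can toggle the flag exactly when a given group of wires equals a given string, and restore the scratch bits, with $O(S)$ gates. This costs $O(S^2)$ instructions.

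**Computing one wire.** Split its arguments into two groups of at most $\lceil\nu/2\rceil$ bits. These index the rows and columns of its truth table.

For each row $r$, toggle the flag if the first group equals $r$. Place the head just right of the flag, execute

$$u_2\leftarrow u_2+[\text{row }r]\cdot\mathbf 1[u_1>\tfrac12], \tag{9}$$

and undo the toggle. Exactly one of these tests fires, and it does so when $u_2=0$. The correct row is now written to the right of the block.

For each column $k$ in order, toggle the flag if the second group equals $k$. Add to the target wire, modulo two, the product of the flag and the cell just right of the block. Undo the toggle, and carry that cell to the left of the block by adjacent swaps. After the last column, the target wire has its correct value.

Undo the carrying swaps, and repeat the row loop with subtraction in (9). This clears the tape to the right of the block. The wire has cost $O(S^22^{\nu/2})$ instructions.

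**Output.** After computing all wires, place the head just right of each $o_k$ and add $2^{-k}\mathbf 1[u_1>\frac12]$ to $u_3$. The full list of instructions does not depend on the input, and it has $N'=O(N)$ entries.

**Passing to polynomial maps.** Put $\eta=27^{-N'}\gamma/2$. Replace each instruction $u_i\leftarrow0$ by $u_i\leftarrow\eta u_i$, so that every affine instruction is elementary. Replace each test by the map of Lemma 12 with gap $\gamma/2$ and accuracy $\eta$.

Let $d_k$ be the largest coordinate error after $k$ instructions. As long as $d_k\le\gamma/2$, the next test is evaluated in its range of accuracy and on the correct side of its threshold. Hence $d_{k+1}\le27d_k+2\eta$. By induction, $d_k\le2\eta(27^k-1)/26\le\gamma/2$ for all $k\le N'$. Each replacement has length $O(\log(N/\gamma))$, which proves the lemma. ∎

### Proof of Lemma 14

Rescale the cubes in Definition 6 to unit cubes. We use fixed-point arithmetic with $B=\lceil C_0\log(1/\delta)\rceil$ bits, where $C_0$ is sufficiently large in terms of $\mathcal G$.

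For each component of $g_i$, divide the cube of its relevant variables into dyadic cells of side comparable to $\epsilon^{1/r_i^*}$. On each cell, a Taylor polynomial of bounded degree and with bounded coefficients has error $O(\epsilon^{r_i/r_i^*})$.

Each bit of each rounded coefficient is determined by the cell. It is therefore a function of at most

$$\nu=\omega\log_2(1/\epsilon)+O(1)$$

leading digits. Evaluating the polynomial and clipping its value to $[0,1-2^{-B}]$ takes $O(B^2)$ Boolean gates of fan-in two. By the choice of $C_0$, rounding does not change the order of the error.

The map $g_J\circ\cdots\circ g_{i+1}$ is Hölder continuous with exponent $r_i^*/r_i$. Replacing the $g_i$ by their approximations one at a time therefore changes the output by $O(\epsilon)$ in total. We obtain a table program with $S=O(B^2)$ wires and error $O(\epsilon)$.

To avoid the dyadic boundaries, feed the program the digits of $\tilde u=u/2+\theta(1,\dots,1)$, where $\theta\in[0,\frac12]$. Its first operation is then to recover $u$ to within $O(2^{-B})$. Put $\gamma=\delta2^{-B-1}/n$.

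For fixed $u$ and uniform $\theta$, the probability that some coordinate of $\tilde u$ is within $\gamma$ of $2^{-B}\mathbb Z$ is at most $n2^{B+1}\gamma=\delta$. By Fubini's theorem, some $\theta$ makes the $\mu$-measure of these exceptional inputs at most $\delta$.

Lemma 13 now applies with $N=O(B^6\epsilon^{-\omega/2})$ and $\log(N/\gamma)=O(B)$. The affine changes of input and output are elementary. Lemma 11 gives a network of the stated depth with error $O(\epsilon)$ outside the exceptional set. Dividing $\epsilon$ and $\delta$ by a constant completes the proof. ∎

### Proof of Lemma 15

A *shear* of $\mathbb R^n$ adds to one coordinate a continuous function of the others.

**Step 1: Shears suffice.** We claim that the first coordinates of compositions of shears are dense in $L^2$ of any probability measure on a cube $[-R,R]^n$.

Write $\xi=(\xi_1,\xi')$, and let $g$ be continuous with compact support. Choose finitely many disjoint closed intervals $I_k$ of length at most $\eta$ that carry mass at least $1-\eta$ of $\xi_1$. Fix points $s_k\in I_k$, and let $\psi$ be continuous and equal to $3Rk$ on $I_k$.

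The sets $[-R,R]^{n-1}+3Rke_2$ are disjoint. There is therefore a continuous $F$ with $|F|\le\sup|g|$ and

$$F(\xi'+3Rke_2)=g(s_k,\xi')\qquad\text{for }\xi'\in[-R,R]^{n-1}.$$

Add $\psi(\xi_1)$ to $\xi_2$. Apply $\operatorname{diag}(\eta,\eta^{-1},1,\dots,1)$, which is a product of linear shears. Then add $F(\eta\xi_2,\xi_3,\dots)$ to $\xi_1$. In the original variables, the first coordinate is now

$$\eta\xi_1+F\big(\xi'+\psi(\xi_1)e_2\big).$$

This tends to $g$ in $L^2$ as $\eta\to0$, which proves the claim.

**Step 2: Attainable vector fields.** Fix a semigroup of continuous self-maps of an open subset of $\mathbb R^n$. Call a smooth field $X$ *attainable* if its flow maps, for positive and negative times, are uniform limits of members of the semigroup on compact subsets of their domains.

By convergence of Euler's method, it suffices that on each compact set some maps of the form $\mathrm{id}\pm sX+o(s)$, $s\downarrow0$, are such limits. Composing two flows gives this for $X+X'$. Their commutator at time $\sqrt s$ gives it for $[X,X']$. So the attainable fields form a Lie algebra. By continuous dependence of flows, this algebra is closed under $C^1$ convergence on compact sets.

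**Step 3: The classes $\mathcal H_L^\sigma$.** Use the semigroup generated by the elementary maps. As in the proof of Lemma 12, the fields $\langle a,u\rangle^kb$ with $a\perp b$ and $k\le2$ are attainable. The identity $6u_1u_2^2=(u_1+u_2)^3+(u_1-u_2)^3-2u_1^3$, applied to planar Hamiltonians, shows that $u_2^2\partial_2-2u_1u_2\partial_1$ is a combination of them. Moreover,

$$[u_2^2\partial_2-2u_1u_2\partial_1,\;u_2^k\partial_1]=(k+2)u_2^{k+1}\partial_1 .$$

By induction and rotation, $\langle a,u\rangle^kb$ is attainable for every $k$. Powers of linear forms span the polynomials, so every shear is a locally uniform limit of maps of finite length. Step 1 and Lemma 11 give density.

**Step 4: The fields generated by small additions.** Now use the semigroup generated by the maps $x\mapsto x\oplus p$, with $p$ in the given neighbourhood of $0$. By (2), $x\oplus sb=x+sq(x)b+O(s^2)$. Hence every field $qb$, with $b$ constant, is attainable.

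Fix orthonormal coordinates. For smooth $H$, put

$$X_H=q\,(\partial_2H\,\partial_1-\partial_1H\,\partial_2).$$

On each slice where $x_3,\dots,x_n$ are constant, this is the Hamiltonian field for the area form $dx_1\wedge dx_2/q$.

Let $\mathfrak h$ be the space of smooth complex functions whose real and imaginary parts have attainable fields. It contains $\zeta=x_1+ix_2$. It is closed under complex conjugation, under $C^\infty$ limits on compact sets, and under the Poisson bracket. Up to a constant factor, that bracket is

$$\{H,G\}=q\,(H_\zeta G_{\bar\zeta}-H_{\bar\zeta}G_\zeta).$$

Direct computation gives

$$\{\zeta,\bar\zeta\}=q,\qquad\{\zeta,q\zeta^k\}=-q\zeta^{k+1},\qquad\{q,q^j\zeta^k\}=kq^{j+1}\zeta^k .$$

So $q^j\zeta^k\in\mathfrak h$ for $j,k\ge1$. Approximating $\phi(q)/q$ by polynomials gives $\phi(q)\zeta^k\in\mathfrak h$ for all $k\ge1$ and all smooth $\phi$ on $(0,1]$. Next,

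$$\{\phi(q)\zeta^k\bar\zeta^l,\bar\zeta\}=kq\phi(q)\zeta^{k-1}\bar\zeta^l-q\phi'(q)\zeta^k\bar\zeta^{l+1}.$$

Every smooth function on $(0,1]$ has the form $q\phi'(q)$. Induction on $l$ therefore gives $\phi(q)\zeta^k\bar\zeta^l\in\mathfrak h$ for $k>l$, and conjugation gives it for $k<l$.

Thus $\mathfrak h$ contains every polynomial in $x_1,x_2,q$ that is odd in the pair $(x_1,x_2)$. In particular, it contains $x_2^k$ for odd $k$. For even $k$, consider

$$H=x_2^k\int_0^{x_1}\frac{ds}{q(s,x_2,\dots,x_n)}=x_2^k\sum_{j\ge0}\int_0^{x_1}\big(s^2+1-q(x)-x_1^2\big)^j\,ds .$$

The terms are odd polynomials of this kind, and the series converges smoothly on compact sets. So $H\in\mathfrak h$. Its bracket with $x_2$ is a nonzero multiple of $q\,\partial_1H=x_2^k$.

It follows that $qx_2^k\partial_1$ is attainable for every $k$. The coordinates were arbitrary, so $q\,\phi(\langle a,x\rangle)b$ is attainable whenever $a\perp b$ and $\phi$ is smooth.

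Let $V$ be a smooth divergence-free field with compact support in the ball. Expand it in a Fourier series on a larger cube. Each coefficient is orthogonal to its frequency, so $qV$ is attainable. Equivalently, *every compactly supported smooth field preserving the measure $dx/q(x)$ is attainable.*

**Step 5: The pure class.** In the coordinate $u=\log_0x=(u_1,u')$, the measure $dx/q$ has density $\varrho(u)=(\tanh|u|/|u|)^{n-1}$. Define

$$\xi_1=u_1,\qquad \xi'=u'\Big((n-1)\int_0^1\varrho(u_1,su')\,s^{n-2}\,ds\Big)^{1/(n-1)}.$$

For fixed $u_1$, this is a smooth radial map in $u'$, and

$$|\xi'|^{n-1}=(n-1)\int_0^{|u'|}\varrho(u_1,re_2)\,r^{n-2}\,dr .$$

Its Jacobian is therefore $\varrho$. The integrand is asymptotic to $1/r$, so the map is onto. Hence $x\mapsto\xi$ is a diffeomorphism of the ball onto $\mathbb R^n$ that carries $dx/q$ to Lebesgue measure.

A smooth shear in $\xi$ is the time-one flow of a field $F\partial_i$, with $F$ independent of $\xi_i$. For $j\ne i$, this field equals $\partial_jH\,\partial_i-\partial_iH\,\partial_j$, where $H=\int_0^{\xi_j}F$. Multiplying $H$ by a cutoff gives a compactly supported divergence-free field with the same time-one flow on a prescribed compact set.

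By Step 4, every composition of shears in $\xi$ is therefore a uniform limit on $\mathcal X$ of iterated additions. The read-out $a=e_1$ returns $\xi_1$, and Step 1 gives density. ∎

### Proof of Lemma 16

We use two published bounds.

- Suppose a binary classifier with $d$ real parameters is computed in at most $N$ arithmetic operations, comparisons and exponentials, of which at most two are exponentials. Then its VC dimension is at most $C(d^2+dN)$, whatever the number of inputs. This is the Karpinski–Macintyre bound [29], in the form of [30, Theorem 8.14].
- A $[-M,M]$-valued class of pseudo-dimension $V$ satisfies $\mathcal N_1(\eta,\cdot)\le e(V+1)(4eM/\eta)^V$ [30, Theorem 18.4].

Present the input as the norm and direction of $u=\log_0x$. Computing $h_0=\tanh(w|u|)\,u/|u|$ takes one exponential. By (2), computing $h=h_L$ then takes $O(nL)$ arithmetic operations and comparisons. The output is $\langle a,h\rangle\psi$, where

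$$\psi=\frac{\operatorname{artanh}|h|}{|h|}=\frac{2\log(1+|h|)-\log q(h)}{2|h|}.$$

We remove the square root in $|h|$ by an approximation. Let $k=\lceil\log_2(M/\eta)\rceil+C_0$, and let $r$ be the largest multiple of $2^{-k}$ not exceeding $|h|$. It is found in $k$ bisection steps by comparing squares. Put

$$\tilde\psi=\frac{\operatorname{artanh}r}r\quad(r<\tfrac12),\qquad \tilde\psi=\frac{2\log(1+r)-\log q(h)}{2r}\quad(r\ge\tfrac12),$$

with $\tilde\psi=1$ at $r=0$. Then $\tilde\psi/\psi=1+O(2^{-k})$ uniformly on the ball.

For $|\lambda-1|\le\frac12$ we have $|\pi_M(\lambda s)-\pi_M(s)|\le2M|\lambda-1|$. So, for $C_0$ large, the function $\tilde f=\langle a,h\rangle\tilde\psi$ satisfies $|\pi_M\tilde f-\pi_Mf|\le\eta/2$ everywhere.

At each leaf of the bisection, $\tilde\psi=A_r-B_r\log q(h)$ for constants $A_r,B_r$, which may be supplied as extra inputs. The inequality $\tilde f>\tau$ is then decided by sign tests and a comparison of $q(h)$ with one exponential.

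By the first bound, the class of the $\tilde f$ has pseudo-dimension at most $C_nL(L+k)$. Truncation does not increase it. The second bound, at radius $\eta/2$, completes the proof. ∎

### Proof of Theorem 4

Fix an integer $A\ge1$ and $s>0$. For large $m$, we have $A\le M_m\le m$. By Lemma 16, the logarithm of the covering number in Lemma 17 is

$$O(L_m^2\log^2m)=o(m/M_m^4).$$

Also $m/(M_m^4\log m)\to\infty$. The probabilities $\mathbb P(Z_A>s)$ are therefore summable in $m$. By the Borel–Cantelli lemma, $\limsup_mZ_A\le0$ almost surely.

Fix a network $f$ of the kind under consideration. It belongs to the class for all large $m$. Since $|T^A|\le M_m$,

$$\|\hat f_m-T^A\|_m\le\|f_D-T^A\|_m\le\|f-T\|_m+m^{-1/2}+\|T-T^A\|_m .$$

Apply the strong law of large numbers, and let $f$ run through a sequence converging to $f_\rho$ in $L^2$. Such a sequence exists by Lemma 15. The definition of $Z_A$ then gives, almost surely,

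$$\limsup_m\|\hat f_m-f_A\|^2\le2\big(\|f_\rho-T\|+\|T-T^A\|\big)^2-2\|f_A-T^A\|^2 .$$

As $A\to\infty$, we have $T^A\to T$ and $f_A\to f_\rho$ in $L^2$, so the right side tends to zero. The triangle inequality gives $\|\hat f_m-f_\rho\|\to0$ almost surely. ∎

### Proof of Theorem 7

It suffices to consider large $m$. Put $A=M=\log m$ and $\epsilon=m^{-1/(2+\omega)}$.

By Lemma 14 with $\delta=m^{-2}$, some $f\in\mathcal H_{L_m}^\sigma$ is within $\epsilon$ of $f_\rho$ outside a set $\mathcal B$ of probability at most $m^{-2}$. Let $\bar f$ equal $f$ outside $\mathcal B$ and $f_\rho$ on $\mathcal B$. Then $\|\bar f-f_\rho\|\le\epsilon$.

The tail assumption gives

$$\mathbb P(|T|>M)=O(m^{-2}),\qquad\|f_M-f_\rho\|^2\le\|T^M-T\|^2=O(1/m).$$

With probability $1-O(1/m)$, no sample point lies in $\mathcal B$ and all $|T_i|\le M$. On this event,

$$\|\hat f_m-T^M\|_m^2\le\|f_D-T\|_m^2\le\|\bar f-T^M\|_m^2+1/m .$$

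Off this event, the left side is at most $4M^2$. Taking expectations and using the definition of $Z_M$, we obtain

$$\mathbb E\|\hat f_m-f_M\|^2\le\mathbb EZ_M+2\|\bar f-f_M\|^2+O(M^2/m).$$

For $s\ge1/m$, Lemma 16 bounds the logarithm of the covering number in Lemma 17 by $CL_m^2\log m$. Integrating that tail bound gives

$$\mathbb EZ_M\le\frac{CM^4L_m^2\log m}m\le Cm^{-2/(2+\omega)}\log^{21}m .$$

Finally, $\|\bar f-f_M\|^2\le2\epsilon^2+O(1/m)$ and $\|\hat f_m-f_\rho\|^2\le2\|\hat f_m-f_M\|^2+O(1/m)$. Combining these estimates proves the theorem. ∎
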